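\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\er}{\mathrm{er}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\harm}{\mathrm{harm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\alg}{\textsc{Harmless Repair}}
\DeclareMathOperator*{\E}{\mathbf E}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Doing No Harm to Groups of Any Size:\\ Tight Label Bounds for Multiaccuracy Post-Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
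\maketitle

\begin{abstract}
Multiaccuracy post-processing removes the bias of a black-box classifier on many overlapping groups. Kim, Ghorbani and Zou showed that it can be done while at most tripling each group's classification error, up to an additive term that makes the guarantee vacuous for small groups. We determine the cost of removing that term and of lowering the factor $3$.

We ask for an $\alpha$-multiaccurate predictor whose error on \emph{every} group in a given class, however small the group, is at most $1+\eps$ times that of the black box. Let $d$ be the VC dimension of the class and $s$ the VC dimension of its closure under unions. For $0<\eps\le1$,
\[
\frac{d}{\alpha^2}+\frac{s}{\alpha\max\{\alpha,\sqrt\eps\}}
\]
labels suffice, up to factors polylogarithmic in $s/(\alpha\eps)$. For small $\alpha$ this many are also necessary, for every class in which each pattern of group memberships is shared by arbitrarily many individuals. The upper bound is information-theoretic and uses polynomially many unlabeled examples. Its predictor is randomized, and can be made deterministic when $\eps$ is constant. When $s$ is infinite, as it is for intervals, no finite sample achieves any finite factor.
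\end{abstract}

\section{Introduction}

A classifier with high overall accuracy may fail badly on particular populations, as the Gender Shades study showed for commercial face analysis \cite{BG18}. The client of such a system often cannot retrain it. Kim, Ghorbani and Zou \cite{KGZ}, building on \cite{HKRR}, proposed that the client repair it from the outside. A small labeled audit set is used to make the predictions \emph{multiaccurate}, that is, nearly unbiased on every group in a rich class.

A repair changes decisions, and some of those decisions were right. The ``do-no-harm'' theorem of \cite{KGZ} limits the damage. If the black box $f_0$ is post-processed to $f$ with bias tolerance $\alpha$, then every audited group $S$ of probability $\D(S)$ satisfies
\begin{equation}\label{eq:kgz}
\er_S(f)\le 3\,\er_S(f_0)+\frac{4\alpha}{\D(S)} .
\end{equation}
Later work on multi-group learning obtains the leading constant $1$ and sharper additive terms \cite{RY,TH,Oko,SCGS}. These bounds, too, become vacuous for groups that are small enough. A group that is absent from the audit set could be served perfectly before the repair and misclassified entirely after it.

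One might expect this to be unavoidable, since we cannot learn about a group that we never see. But protecting a group is easier than learning about it, because we can leave its decisions alone. The question is whether we can leave all of the vulnerable groups alone and still change enough decisions to remove the bias.

\paragraph{Our contributions.}
We study the purely multiplicative guarantee
\begin{equation}\label{eq:goal}
\er_S(f)\le(1+\eps)\,\er_S(f_0)\qquad\text{for every group $S$ in the class,}
\end{equation}
where $\eps>0$. The cost of achieving it together with multiaccuracy depends on the \emph{star number} $s$ of the class. This is the largest number of groups that can each have a member belonging to none of the others. Multiaccuracy alone depends on the VC dimension $d$, which can be far smaller.

We first give a simple example showing that the additive term in \eqref{eq:kgz} cannot be dropped for free. Unless it uses $\Omega(s/\alpha)$ labels, any multiaccuracy post-processor can be made to raise some group's error from $0$ to $1/2$ (Theorem~\ref{thm:star}, for $s\ge2$). For width-$4$ conjunctions of $n$ attributes, the motivating class in \cite{KGZ}, the dependence on $n$ therefore rises from $\log n$ to $n^4$.

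Our main result is the whole tradeoff between labels and harm. For $\eps\le1$ and small $\alpha$, the optimal number of labels is
\[
\tilde\Theta\left(\frac d{\alpha^2}+\frac{s}{\alpha\max\{\alpha,\sqrt\eps\}}\right).
\]
The lower bound (Theorem~\ref{thm:lower}) holds class by class, provided that arbitrarily many individuals can share the same group memberships. The upper bound (Theorem~\ref{thm:upper}) holds for all classes with finite $s$. It uses unlabeled data, unrestricted computation and a randomized predictor. For constant $\eps$, and in particular for the factor $3$ of \cite{KGZ}, the predictor can be deterministic.

Once $\eps<\alpha^2$, making the factor still closer to $1$ costs only powers of $\log(1/\eps)$. For classes closed under unions we have $s=d$, and \eqref{eq:goal} costs only polylogarithmic factors more labels than multiaccuracy itself.

\section{Setting and harmless multiaccuracy}

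\paragraph{High-level setting.}
Let $\X$ be a countable set of individuals, $\D$ a distribution on $\X$, and $y:\X\to\{0,1\}$ the labels. Let $\G$ be a family of subsets of $\X$, called \emph{groups}, with $\emptyset,\X\in\G$. A post-processor knows $\G$ and can evaluate a black box $f_0:\X\to[0,1]$. It receives $m$ independent labeled draws from $\D$ and may also request unlabeled draws. We count labels and do not restrict running time.

The output is a predictor $f$. It is \emph{deterministic} if it is a function $\X\to[0,1]$, possibly chosen using the post-processor's coins. It is \emph{randomized} if each $f(x)$ is a random variable in $[0,1]$. In that case, errors and biases are averaged over the predictor's coins.

\paragraph{Additional notation.}
Write $\bar f=\one[f>1/2]$ and $\er_S(f)=\Pr_{x\sim\D}[\bar f(x)\ne y(x)\mid x\in S]$. Let $\X_b=\{x:\bar f_0(x)=b\}$, and let $\chi_S$ be the indicator of $S$. Inner products and norms are taken under $\D$. The notation $\Ot$ hides factors polylogarithmic in $s$ and in the reciprocals of the accuracy and confidence parameters, including $\eps$.

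\subsection{Multiaccuracy without harm}

\begin{definition}
A predictor $f$ is \emph{$\alpha$-multiaccurate} if $|\E[\chi_S\cdot(f-y)]|\le\alpha$ for all $S\in\G$. It is \emph{$\eps$-harmless} if $\er_S(f)\le(1+\eps)\er_S(f_0)$ for all $S\in\G$ with $\D(S)>0$.
\end{definition}

The predictor $f=y$ has both properties, so the only obstacle is a lack of information.

\begin{definition}
A \emph{star} of size $k$ consists of points $x_1,\dots,x_k$ and groups $S_1,\dots,S_k$ such that $x_i\in S_j$ if and only if $i=j$. The \emph{star number} $s$ of $\G$ is the supremum of the sizes of its stars.
\end{definition}

This is the star number of \cite{HY} with its center fixed at the empty set. It is called non-redundancy in \cite{BrG}. It equals the VC dimension of the family $\U$ of all unions of groups. Hence the VC dimension $d$ of $\G$ satisfies $1\le d\le s$.

\subsection{Limits on doing no harm}

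Both lower bounds allow the post-processor to know $\D$ and to output a randomized predictor. Both use the black box $f_0\equiv1/4$.

\begin{theorem}\label{thm:star}
Let $s\ge2$ and $0<\alpha\le1/32$. Suppose a post-processor uses $m\le(s-1)/(160\alpha)$ labels and, for all $\D$ and $y$, outputs an $\alpha$-multiaccurate $f$ with probability at least $0.99$. Then there are $\D$, $y$ and a group $S$ such that $\er_S(f_0)=0$, while $\er_S(f)\ge1/2$ with probability at least $1/2$. If $s=\infty$, this holds for every finite $m$.
\end{theorem}

Call two points \emph{twins} if they belong to the same groups. Call $\G$ \emph{rich} if every point has infinitely many twins. Appending an identifier to each individual makes any class rich and changes neither $d$ nor $s$. The next theorem needs some such condition, because on a small domain the labels can be memorized.

\begin{theorem}\label{thm:lower}
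There is an absolute constant $c>0$ such that the following holds for every rich $\G$ with $s<\infty$, every $0<\alpha\le c$ and every $0<\eps\le1$. Put $\sigma=\max\{\alpha,\sqrt\eps\}$. Consider a post-processor that uses $m$ labels and succeeds with probability at least $0.99$ for all $\D$ and $y$.
\begin{enumerate}
\item[(a)] If success means that the output is $\alpha$-multiaccurate, then $m\ge cd/\alpha^2$.
\item[(b)] If the output must also be $\eps$-harmless, then $m\ge cs/(\alpha\sigma\ln(2/\sigma))$.
\end{enumerate}
\end{theorem}

Part (a) is a standard argument, included for completeness. Here is the source of the square root in (b). Suppose $f_0$ errs at rate $(1+\Delta)/2$ on a region of mass about $\alpha/\Delta$. Multiaccuracy forces us to reverse about a $\Delta$ fraction of the decisions there. A group inside the region whose error rate is $(1-\Delta)/2$ then loses about $\Delta^2$ in accuracy. When $\Delta\gg\sqrt\eps$ we must recognize such groups. This takes about $1/\Delta^2$ labels from each of $s$ candidates, or $s/(\alpha\Delta)$ draws in all.

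\section{Post-processing without harm}

Let $r(x)=1$ if $\bar f_0(x)\ne y(x)$, and $r(x)=-1$ otherwise. Let $\nu(A)=\D(A\cap\{r=1\})$ be the mass of the mistakes in $A$. A \emph{correction} is a possibly randomized map $g:\X\to[-1,1]\setminus\{0\}$. It defines the predictor $f=(1+g)/2$ on $\X_0$ and $f=(1-g)/2$ on $\X_1$. Then $f-y=(-1)^b(g-r)/2$ on $\X_b$, and $f$ reverses the decision of $f_0$ exactly when $g>0$. With $p(x)=\Pr[g(x)>0]$,
\[
\harm(S):=\D(S)\bigl(\er_S(f)-\er_S(f_0)\bigr)=-\ip{\chi_Sp}{r}.
\]
So $f$ is $\eps$-harmless exactly when $\harm(S)\le\eps\nu(S)$ for every group.

We would like to forecast $r$ and reverse decisions where the forecast is positive. The forecast predicts a gain for each group, and the group is safe if this gain exceeds the estimation error. A uniform bound charges every group an error proportional to $d$, which is too much for groups with small gains. Instead we give shorter descriptions, and therefore smaller errors, to groups with smaller predicted gains. This is possible after \emph{freezing} the decisions on a union of groups whose total predicted gain is small (Lemma~\ref{lem:code}).

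That plan is circular, since the descriptions must be fixed before the forecast is learned. We break the circle by working in rounds. Each round takes its descriptions from the previous forecast, so its estimation error is paid for by a fraction of the \emph{previous} round's gain. When the rounds are mixed with geometrically increasing weights, these debts telescope.

\begin{figure}[ht]
\textbf{Algorithm 1:} \alg

\fbox{\parbox{0.97\columnwidth}{
\textbf{Given:} $f_0$, $\G$, a tolerance $\alpha$, a failure probability $\delta$, and parameters $\lambda,\eta,J$.

\textbf{Let:}
\begin{itemize}
\item $\alpha_0\gets\alpha/(20J)$.
\item $H_0\gets$ the union of all groups containing no mistake among $m_0=\Ot(s/\alpha)$ labeled draws.
\item $L_1\gets\X\setminus H_0$. \hfill\texttt{// the live region}
\end{itemize}

\textbf{Repeat:} for $j=1,\dots,J$, using fresh data,
\begin{itemize}
\item Learn a forecast $g_j$ of $r$ by Lemma~\ref{lem:forecast}, with the tests listed in Appendix~\ref{app:alg}.
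\item $A_j\gets\{x\in L_j:g_j(x)>0\}$, \quad $p_j\gets\chi_{A_j}\max\{g_j,\lambda\}$, \quad $\mu_j(B)\gets\E[\chi_Bp_j^2]$.
\item Apply Lemma~\ref{lem:code} to $\mu_j$ to get a union $H_j$ and a prior $\pi_j$ for the next round.
\item $L_{j+1}\gets A_j\setminus H_j$. \hfill\texttt{// freeze the rest}
\end{itemize}

\textbf{Candidate $j$} is the correction equal to
\begin{itemize}
\item $-1$ on $H_0$; \quad $g_i$ on $L_i\setminus A_i$ for $1\le i\le j$; \quad $-\alpha_0$ on $A_i\cap H_i$ for $1\le i<j$;
\item on $A_j$: \ $g_j/p_j$ with probability $p_j$, and $-\alpha_0$ otherwise.
\end{itemize}
}}
\end{figure}

The regions in the definition of candidate $j$ partition $\X$. The candidate reverses the decision at $x$ with probability $p_j(x)$, and it is deterministic when $\lambda=1$.

\subsection{Formal guarantees of \alg}

\begin{theorem}\label{thm:upper}
Let $s<\infty$, $\alpha,\delta\in(0,1/2)$ and $\eps\in(0,1]$. There is a post-processor that, for all $\D$, $y$ and $f_0$, outputs an $\alpha$-multiaccurate and $\eps$-harmless randomized predictor with probability at least $1-\delta$, using
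\[
\Ot\left(\frac d{\alpha^2}+\frac s{\alpha\max\{\alpha,\sqrt\eps\}}\right)
\]
labels. With $\Ot(d/\alpha^2+s/(\alpha\eps^2))$ labels the predictor can be deterministic. Both versions use $\mathrm{poly}(s,1/\alpha,1/\eps,\log(1/\delta))$ unlabeled draws. Both also have bias at most $\alpha$ on each set $S\cap\X_b$, as the audit of \cite{KGZ} requires.
\end{theorem}

The randomized version predicts with candidate $j\ge2$ with probability proportional to $2^j$. The deterministic version uses the last candidate. Theorems~\ref{thm:star}--\ref{thm:upper} together give the following.

\begin{corollary}
Let $\G$ be rich with $s<\infty$, let $\alpha$ be at most a small absolute constant, and require success probability $0.99$. For $0<\eps\le1$, the optimal number of labels for an $\alpha$-multiaccurate, $\eps$-harmless randomized predictor is
\[
\tilde\Theta\left(\frac d{\alpha^2}+\frac s{\alpha\max\{\alpha,\sqrt\eps\}}\right).
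\]
For every constant $\eps>0$ it is $\tilde\Theta(d/\alpha^2+s/\alpha)$, for deterministic and randomized predictors alike.
\end{corollary}

\section{Case studies}

Each class below is understood to include $\emptyset$ and $\X$.

\paragraph{Intersections of attributes.}
Let $\G$ consist of the conjunctions of at most $k$ literals on $\{0,1\}^n$. Counting gives $d=O(k\log n)$. The monotone conjunctions of width $k$ and the points of weight $k$ form a star. Conversely, the indicators of the groups in a star are linearly independent polynomials of degree at most $k$. Hence
\[
\binom nk\le s\le\sum_{i\le k}\binom ni .
\]
For $k=4$ and a small constant $\alpha$, the guarantee \eqref{eq:kgz} needs $O(\log n)$ labels. The same guarantee without its additive term needs $\tilde\Theta(n^4)$.

\paragraph{Decision trees.}
On $\mathbb Q^n$, the groups $\{x_i\le t\}$ and $\{x_i>t\}$ form $2n$ nested families. A star contains at most one group from each, so $s\le2n$. All decision stumps can therefore be protected with $\Ot(n/\alpha^2)$ labels. Leaves of depth-two trees include all half-open intervals of an attribute, and disjoint intervals form stars of every size. For these trees, and $\alpha\le1/32$, no finite number of labels gives any finite factor.

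\paragraph{Classes closed under unions.}
If $\G$ is closed under finite unions, then the points of every star are shattered, so $s=d$. An example is the class of groups ``some attribute exceeds its cutoff,'' with arbitrary cutoffs. Here $\Ot(d/\alpha^2)$ labels suffice, with only polylogarithmic dependence on $1/\eps$.

\section{Discussion}

\subsection{Related works}

Multiaccuracy was introduced in \cite{HKRR}. The black-box setting and the guarantee \eqref{eq:kgz} are from \cite{KGZ}. The closest later work is on multi-group learning \cite{BL,RY}, where one competes with a benchmark class on every group. Tosh and Hsu \cite{TH} obtain excess error of order $(m\D(S))^{-1/2}$ for finite classes. Okoroafor \cite{Oko} attains the optimal additive rate for VC classes with an ERM oracle. Sun \emph{et al.} \cite{SCGS} obtain order $(m\D(S))^{-1}$ under a Bernstein condition. These results allow many benchmarks, whereas we have only $f_0$. However, they give no protection to groups of mass below $1/m$.

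Bergam, Deng and Hsu use disjoint groups to prove a lower bound for simultaneous multi-group guarantees \cite{BDH1}. They also study a multiplicative price of multi-group transductive learning \cite{BDH2}. That price is measured against a single-group learner, and no given classifier is being repaired.

Our first step freezes every group in which no mistake was seen. It follows the abstention rule of perfect selective classification \cite{EW}. Star numbers entered learning theory through active learning \cite{HY}, and Theorem~\ref{thm:star} uses the familiar device of hiding one point of a star.

Brakensiek and Guruswami \cite{BrG} showed that non-redundancy governs multiplicative sparsification of a \emph{known} set system. Lemma~\ref{lem:entropy} is a form of their entropy bound, which builds on Gilmer \cite{Gil} and Sawin \cite{Saw}. Combining it with a minimax argument is also their idea. In our problem the quantity to be controlled is signed, is seen only through random labels, and depends on the predictor being learned. Lemma~\ref{lem:code} and the telescoping rounds address these differences.

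Lemma~\ref{lem:forecast} assembles known techniques: forecast hedging against exponential weights \cite{FH,GJNPR}, online-to-batch conversion, and rounding after treating heavy points separately \cite{NR,Oko}. We prove the variance-sensitive form that we need.

\subsection{Conclusion}

The additive term in the do-no-harm theorem can be removed, for all tolerances $\alpha$, exactly when the star number is finite. The factor can then be brought arbitrarily close to $1$. We have not shown that the optimal label bound can be reached efficiently, or without extra unlabeled data. For deterministic predictors our bounds match only when $\eps$ is bounded away from zero.

\begin{thebibliography}{99}\small
\bibitem{AB} M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{BDH1} N.~Bergam, S.~Deng and D.~Hsu. A one-inclusion graph approach to multi-group learning. arXiv:2603.23208, 2026.
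\bibitem{BDH2} N.~Bergam, S.~Deng and D.~Hsu. The price of multi-group transductive learning. arXiv:2606.04423, 2026.
\bibitem{BL} A.~Blum and T.~Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.
\bibitem{BrG} J.~Brakensiek and V.~Guruswami. Redundancy is all you need. STOC, 2025. arXiv:2411.03451.
\bibitem{BG18} J.~Buolamwini and T.~Gebru. Gender Shades: Intersectional accuracy disparities in commercial gender classification. FAT*, 2018.
\bibitem{EW} R.~El-Yaniv and Y.~Wiener. On the foundations of noise-free selective classification. JMLR, 2010.
\bibitem{FH} D.~Foster and S.~Hart. Forecast hedging and calibration. Journal of Political Economy, 2021.
\bibitem{Gil} J.~Gilmer. A constant lower bound for the union-closed sets conjecture. Preprint, 2022.
\bibitem{GJNPR} V.~Gupta, C.~Jung, G.~Noarov, M.~Pai and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. ITCS, 2022.
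\bibitem{HY} S.~Hanneke and L.~Yang. Minimax analysis of active learning. JMLR, 2015.
\bibitem{HKRR} U.~H\'ebert-Johnson, M.~Kim, O.~Reingold and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
\bibitem{KGZ} M.~Kim, A.~Ghorbani and J.~Zou. Multiaccuracy: Black-box post-processing for fairness in classification. arXiv:1805.12317, 2018.
\bibitem{NR} G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. Preprint, 2026.
\bibitem{Oko} P.~Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
\bibitem{RY} G.~Rothblum and G.~Yona. Multi-group agnostic PAC learnability. ICML, 2021.
\bibitem{Saw} W.~Sawin. An improved lower bound for the union-closed set conjecture. Preprint, 2022.
\bibitem{SCGS} H.~Sun, E.~Chzhen, L.~Ganassali and G.~Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.
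\bibitem{TH} C.~Tosh and D.~Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
\end{thebibliography}

\appendix

\paragraph{Appendix notation and standard facts.}
Entropy $\Ent$ and divergence $\KL$ are in nats. The \emph{trace} of $S$ on $Z$ is $S\cap Z$. We use the following facts about a class of VC dimension at most $v$, where $v\ge1$ (see \cite{AB}).
\begin{itemize}
\item It has at most $(n+1)^v$ traces on $n$ points. A fixed Boolean combination of a bounded number of such classes has VC dimension $O(v)$.
\item With probability $1-\delta$, a sample of size $\Ot(v/\xi)$ meets every member of mass greater than $\xi$. Applying this to symmetric differences and keeping one member per trace gives a \emph{$\xi$-cover}. This is a subfamily of size $\exp(\Ot(v))$ that approximates every member to within mass $\xi$.
\item For fixed $\phi:\X\to[0,1]$, with probability $1-\delta$, a sample of size $\Ot(v/\xi^2)$ estimates $\E[\phi\chi_A]$ to within $\xi$ for all members $A$.
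\end{itemize}

\section{Lower bounds}

Throughout this appendix $f_0\equiv1/4$, so $r=2y-1$.

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Take a finite star of size $k+1\ge2$ with $m\le k/(160\alpha)$. Give each of $x_1,\dots,x_k$ mass $32\alpha/k$, and give $x_{k+1}$ the rest. Let $y^0$ be $1$ on $x_1,\dots,x_k$ and $0$ elsewhere.

Suppose $f$ is multiaccurate for $y^0$. Subtracting the constraints for $\X$ and $S_{k+1}$ gives $\frac1k\sum_{i\le k}(1-\E f(x_i))\le1/16$. Since $\Pr[\bar f(x_i)=0]\le2(1-\E f(x_i))$, at least $3/4$ of the indices satisfy $\Pr[\bar f(x_i)=1]\ge1/2$. So some fixed $i$ has this property with probability at least $0.74$ over the run of the post-processor.

Obtain $y^i$ from $y^0$ by changing the label of $x_i$ to $0$. The runs on $y^0$ and $y^i$ agree unless $x_i$ is among the labeled draws, which has probability at most $32\alpha m/k\le0.2$. Under $y^i$ we therefore have $\er_{S_i}(f_0)=0$, and $\er_{S_i}(f)\ge1/2$ with probability at least $0.54$.
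\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use disjoint blocks $B_i$ of $N$ twins, with all points in the blocks having the same mass. Block $i$ has a hidden sign $b_i\in\{\pm1\}$. Given the signs, the values $r(x)$ are independent, with mean $b_i\Delta$ on $B_i$. We will have $\Delta\le1/3$, so that $\ln\frac{1+\Delta}{1-\Delta}\le3\Delta$.

We let $N\to\infty$ with all other parameters fixed. With probability $1-o(1)$, no point of a block is drawn twice. So, up to $o(1)$ in total variation, each draw has an independent label given the signs. Also with probability $1-o(1)$, the mean $\bar r_i$ of $r$ on each block is $b_i\Delta+o(1)$. Let $z_i$ be the mean of $2f-1$ on $B_i$.

\medskip\noindent\emph{Part (a).}
Form blocks from $d$ shattered points, and let $\D$ be uniform on their union. Take independent uniform signs and $\Delta=40\alpha$. One group selects the blocks with $z_i>\bar r_i$, and another selects the rest. Multiaccuracy on these two groups gives $\frac1d\sum_i|z_i-\bar r_i|\le4\alpha$. Thus the sign of $z_i$ differs from $b_i$ for an expected fraction of at most $0.11+o(1)$ of the indices.

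With independent labels, changing one sign changes the law of the sample by at most $3m\Delta^2/d$ in $\KL$. If $m\le d/(6\Delta^2)$, Pinsker's inequality shows that any guess of $b_i$ is wrong with probability at least $1/4-o(1)$. This is a contradiction.

\medskip\noindent\emph{Part (b).}
Put $\Delta=64\sigma$. If $s\le200$, the claim follows from (a). If $s>200$ and $\Delta$ exceeds a fixed small constant, it follows from Theorem~\ref{thm:star}. So assume that $k=s-1\ge200$ and that $\Delta$ is sufficiently small.

Form $k$ blocks from the first $k$ points of a star of size $s$, with total mass $M=\alpha/\sigma\le1$. Put the remaining mass on $x_s$, with label $0$. Let the signs be independent with $\Pr[b_i=1]=3/4$. It suffices to derive a contradiction from
\begin{equation}\label{eq:few}
m\le\frac{k}{256M\Delta^2\ln(1/\Delta)} .
\end{equation}

\emph{Many blocks must be changed.}
By Hoeffding's inequality, $\frac1k\sum_ib_i\ge1/4$ except with probability $e^{-k/32}<0.01$. In that case, multiaccuracy on $\X$ and $S_s$ gives
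\[
\frac1k\sum_iz_i\ge\frac\Delta4-\frac{4\alpha}M-o(1)\ge\frac\Delta8 .
\]
Let $q_i=\Pr[\bar f(x)=1\mid x\in B_i]$, so that $z_i\le q_i\le1$. Call block $i$ \emph{changed} if $q_i\ge\Delta/16$. Then at least $\Delta k/16$ blocks are changed.

\emph{Few blocks look safe.}
Let $Y_i$ be the sum of $r$ over the draws in $B_i$. Say that the block \emph{looks safe} if $Y_i>1/(4\Delta)$. Put $\theta=8\Delta\ln(1/\Delta)\in[\Delta,1]$. With independent labels, $e^u\le1+u+u^2$ for $|u|\le1$ and \eqref{eq:few} give
\[
\E e^{\theta Y_i}\le\exp\bigl((\theta\Delta+\theta^2)mM/k\bigr)\le\Delta^{-1/2}.
\]
So each block looks safe with probability at most $\Delta^{3/2}$. By Markov's inequality, fewer than $\Delta k/16$ blocks look safe, except with probability $16\sqrt\Delta\le0.01$.

\emph{A changed block is harmed.}
With probability at least $0.97-o(1)$, some changed block does not look safe. Let $I$ be the first one. Its existence and its index are determined by the sample and the post-processor's coins. Given these, and if no block point is repeated, the odds of $b_I=-1$ are
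\[
\frac13\left(\frac{1-\Delta}{1+\Delta}\right)^{Y_I}\ge\frac13e^{-3/4}>\frac17 .
\]
Hence, with probability at least $0.12-o(1)$, some changed block has sign $-1$.

Given the signs, the sample and the output, the unsampled labels are independent. The group $S_i$ meets the support of $\D$ exactly in $B_i$. Chebyshev's inequality therefore gives
\[
\er_{S_i}(f)-\er_{S_i}(f_0)=-b_i\Delta q_i+o(1)
\]
for all $i\le k$, with probability $1-o(1)$. For a changed block of sign $-1$, this is at least $\Delta^2/16-o(1)>\eps$. So the post-processor fails with probability greater than $0.1$ over the random choice of $y$, and hence for some fixed $y$.
\end{proof}

\section{Forecasting against a prior on tests}

A \emph{test} is a function $\tau:\X\times[-1,1]\to[-1,1]$. For a function $g$, write $\tau_g(x)=\tau(x,g(x))$.

\begin{lemma}\label{lem:forecast}
Let $\kappa\ge2$ and $\delta\in(0,1/2)$, and let $\Pi$ be a finitely supported distribution on tests. From $O(\kappa\log(\kappa/\delta))$ labels one can construct a function $g:\X\to[-1,1]\setminus\{0\}$ such that, with probability at least $1-2\delta$, every distribution $Q$ on tests satisfies
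\[
\E_{\tau\sim Q}\ip{\tau_g}{g-r}\le2\E_{\tau\sim Q}\|\tau_g\|_2^2+\frac{\KL(Q\|\Pi)+\ln(2/\delta)}\kappa .
\]
\end{lemma}

\begin{proof}
Choose an odd $m\ge3$ of the stated order with $m\ge72\kappa\ell$, where $\ell=\ln(m/\delta)\ge1$. Draw $m$ labeled points and set $g=r$ on them. With probability at least $1-\delta$, every other point has mass at most $\ell/m$. Condition on such a sample. The memorized points contribute zero to the left side and a nonnegative amount to the right. So we may replace every test by zero on them.

For a test $\tau$, a point $x$ and a value $v$, put
\[
u=\tau(x,v)\,(v-r(x))/2,\qquad q=\tau(x,v)^2 .
\]
Then $u^2\le q\le1$. For $c\in[0,1]$ and $|a|\le1/12$, the inequality $e^z\le1+z+z^2$ gives
\begin{equation}\label{eq:mgf}
e^{a(u-cq)}\le1+a(u-cq)+|a|q/3 .
\end{equation}

\emph{Online forecasts.}
Let $V=\{-1+2i/m:0\le i\le m\}$, a grid that omits $0$. Process $m$ fresh labeled draws $x_1,\dots,x_m$, choosing a forecast $v_t\in V$ for each. Let $u_t,q_t$ be the values of $u,q$ at $(x_t,v_t)$, and let $F_t(\tau)=\sum_{i\le t}(u_i-q_i/3)$. At time $t$, let $\bar\tau$ be the average test under weights proportional to $\Pi(\tau)e^{F_{t-1}(\tau)/12}$.

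For each $x$, define a distribution $\rho_{t,x}$ on $V$. If $\bar\tau(x,-1)\ge0$, use $-1$. Otherwise, if $\bar\tau(x,1)\le0$, use $1$. In the remaining case there are adjacent $v<v'$ with $\bar\tau(x,v)<0\le\bar\tau(x,v')$, and we mix them so that $\bar\tau$ has mean zero. In every case, and for either value of $r(x)$,
\[
\E_{v\sim\rho_{t,x}}\bigl[\bar\tau(x,v)(v-r(x))/2\bigr]\le1/m .
\]
Draw $v_t\sim\rho_{t,x_t}$. By \eqref{eq:mgf} with $a=1/12$ and $c=1/3$, each step multiplies the expectation of $\E_{\tau\sim\Pi}e^{F_t/12}$ by at most $1+1/(12m)$. Thus
\begin{equation}\label{eq:one}
\E\ \E_{\tau\sim\Pi}e^{F_m/12}\le2 .
\end{equation}

\emph{Passing to the population.}
Let $G(\tau)=\sum_t\E[u_t-2q_t/3\mid\text{the past}]$. Apply \eqref{eq:mgf} with $a=-1/12$ and $c=1/3$ at each step, followed by $1+z\le e^z$. For each $\tau$ this gives
\begin{equation}\label{eq:two}
\E e^{(G-F_m)/12}\le1 .
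\end{equation}

\emph{Rounding.}
For each unmemorized $x$, draw $g(x)$ once from $\frac1m\sum_t\rho_{t,x}$, independently across $x$. Let $\Gamma(\tau)=\sum_x\D(x)(u-q)$, with $u$ and $q$ evaluated at $(x,g(x))$. Apply \eqref{eq:mgf} at each such $x$ with $a=m\D(x)/(12\ell)$ and $c=1$, and multiply the expectations. For each $\tau$ this gives
\begin{equation}\label{eq:three}
\E e^{(m\Gamma-G)/(12\ell)}\le1 .
\end{equation}

The quantity $m\Gamma/(36\ell)$ is the average of $F_m/(12\ell)$, $(G-F_m)/(12\ell)$ and $(m\Gamma-G)/(12\ell)$. Since $\ell\ge1$, Jensen's inequality and \eqref{eq:one}--\eqref{eq:three} give $\E\,\E_{\Pi}e^{m\Gamma/(36\ell)}\le2$. With probability at least $1-\delta$, the inner expectation is at most $2/\delta$. The variational inequality $\E_QW\le\KL(Q\|\Pi)+\ln\E_\Pi e^W$ then gives
\[
2\E_Q\Gamma\le\frac{\KL(Q\|\Pi)+\ln(2/\delta)}{\kappa}
\]
for all $Q$, which is the claim.
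\end{proof}

\section{Short descriptions for light groups}

\begin{lemma}\label{lem:union}
For any finite measure $\mu$ on $\X$, the union of all groups with $\mu(S)\le t$ has measure at most $st$.
\end{lemma}

\begin{proof}
Cover a finite subset of the union by a minimal collection of such groups. Each of them has a point that lies in none of the others, so there are at most $s$. The finite subset thus has measure at most $st$. Since $\X$ is countable, so does the union.
\end{proof}

\begin{lemma}[after \cite{BrG}]\label{lem:entropy}
Let $|Z|\le n$, where $n\ge2$, and let $\theta>0$. Let $T$ be a random trace of a group on $Z$, with $\Pr[z\in T]\le\theta$ for every $z\in Z$. Then $\Ent(T)\le1+8\theta s\ln^2(n+1)$.
\end{lemma}

\begin{proof}
Let $W$ be the union of $t=\lceil1/(2\theta)\rceil$ independent copies of $T$. It is a trace of $\U$, so $\Ent(W)\le s\ln(n+1)$.

Order $Z$. Let $p_{il}$ be the probability that copy $l$ contains the $i$th point, given its earlier coordinates. For fixed $i$, these variables are independent and identically distributed, with mean at most $\theta$. Put $q_i=\prod_l(1-p_{il})$. The binary entropy satisfies $h(q)\ge2q(1-q)$. Conditioning on the earlier coordinates of all the copies therefore gives $\Ent(W)\ge2\sum_i\E[q_i(1-q_i)]$.

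Now $1-q_i\ge\sum_lp_{il}\prod_{l'\ne l}(1-p_{il'})$. By independence, Jensen's inequality and $(t-1)\theta\le1/2$,
\[
\E[q_i(1-q_i)]\ge t\,\E[p_{i1}(1-p_{i1})]\,(1-\E p_{i1})^{2(t-1)}\ge\tfrac t4\E[p_{i1}(1-p_{i1})].
\]
Hence $\sum_i\E[p_{i1}(1-p_{i1})]\le4\theta s\ln(n+1)$.

For $p\le1/2$ we have $h(p)\le p\ln(e/p)\le p\ln n+1/n$. By symmetry, $h(p)\le2p(1-p)\ln n+1/n$ for all $p$. Substituting into $\Ent(T)=\sum_i\E h(p_{i1})$ finishes the proof.
\end{proof}

The next lemma describes each group, outside one frozen union, at a cost proportional to its measure. The cost does not depend on $d$.

\begin{lemma}\label{lem:code}
Let $\mu(A)=\E[\phi\chi_A]$ for a known $\phi:\X\to[0,1]$. Let $0<\xi\le\zeta<1$ and $\delta\in(0,1/2)$. From $\Ot(s/\xi^2)$ unlabeled draws one can construct $H\in\U$ and a finitely supported distribution $\pi$ on functions $w:\X\to[0,2]$ such that, with probability at least $1-2\delta$:
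\begin{enumerate}
\item[(a)] $\mu(H)=O\bigl(s\zeta\log^4(s/(\xi\delta))\bigr)$.
\item[(b)] Every group $S\not\subseteq H$ has $\mu(S)\ge\zeta$, and there is a distribution $Q_S$ with
\[
\KL(Q_S\|\pi)\le\frac{4\mu(S)}\zeta,\qquad\Bigl\|\chi_{\X\setminus H}\cdot\Bigl(\E_{w\sim Q_S}w-\chi_S\Bigr)\Bigr\|_1\le\xi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $n=\Ot(s/\xi^2)$ points. Let $Z$ be the set of drawn points and $\hat\mu$ the empirical version of $\mu$. With probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item $|\hat\mu(U)-\mu(U)|\le\zeta$ for all $U\in\U$.
\item For $S,S'\in\G$ and $U\in\U$, if $(S\triangle S')\setminus U$ misses $Z$, then its $\D$-mass is at most $\xi/3$.
\end{itemize}
Call a group \emph{heavy} if $\hat\mu(S)>2\zeta$. If there are no heavy groups, take $H=\X$ and any $\pi$. Otherwise put $B=8s\ln^2(n+1)$ and $R=4B\zeta\ln(3n)$.

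A \emph{code} consists of a union $U\in\U$ with $\hat\mu(U)\le R$, and a strictly positive probability vector $q$ on the traces of $\G$ on $Z\setminus U$. Its cost on a group is $c(S)=-\ln q(S\cap Z\setminus U)$.

\emph{A code for a random group.}
Let $P$ be a distribution on representatives of the finitely many heavy traces on $Z$. Put $M=\E_P\hat\mu(S)>2\zeta$ and $\theta=M/(B\zeta)$. We claim that some $U\in\U$ with $\hat\mu(U)\le R$ contains every $z\in Z$ with $\Pr_P[z\in S]>\theta$.

If $\theta\ge1$, take $U=\emptyset$. Otherwise take the union of $k=\lceil\ln(3n)/\theta\rceil$ independent draws from $P$. It contains all the required points with probability at least $2/3$. It satisfies $\hat\mu(U)\le2kM\le R$ with probability at least $1/2$. This proves the claim.

Fix such a $U$. By Lemma~\ref{lem:entropy}, the trace of $S\sim P$ on $Z\setminus U$ has entropy at most $1+M/\zeta$. Let $q$ be the average of its law and the uniform law on traces. Then
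\[
\E_Pc(S)\le1+\ln2+M/\zeta<2\E_P\hat\mu(S)/\zeta .
\]

\emph{A random code for every group.}
This inequality is strict and the set of distributions $P$ is compact. So finitely many codes suffice for all $P$. The minimax theorem gives a distribution $\Lambda$ on these codes with
\[
\E_\Lambda c(S)\le2\hat\mu(S)/\zeta
\]
for every representative. Both sides depend only on $S\cap Z$, so this holds for every heavy group.

\emph{The frozen set.}
Let $a(x)=\Pr_\Lambda[x\notin U]$ and $N=\{x:a(x)<1/2\}$. Let $H$ be the union of all groups that are not heavy and of $k'=\lceil\log_2(3/(\xi\delta))\rceil$ independent draws of $U$ from $\Lambda$. By Lemma~\ref{lem:union} applied to $\hat\mu$, we have $\mu(H)\le2s\zeta+k'R+\zeta$. This proves (a). Each point of $N$ escapes $H$ with probability at most $2^{-k'}$. By Markov's inequality, $\D(N\setminus H)\le\xi/3$ with probability at least $1-\delta$.

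\emph{The prior.}
For each code and each trace $T$ on $Z\setminus U$, fix a group $S_T$ with that trace. Let $w$ equal $1/a(x)$ on $S_T\setminus(U\cup N)$ and $0$ elsewhere. Under $\pi$, draw a code from $\Lambda$, draw $T$ from $q$, and output $w$. Under $Q_S$, draw a code from $\Lambda$ and use the trace of $S$ itself.

A group $S\not\subseteq H$ is heavy, so $\mu(S)\ge\hat\mu(S)/2\ge\zeta$. By data processing,
\[
\KL(Q_S\|\pi)\le\E_\Lambda c(S)\le4\mu(S)/\zeta .
\]
Replacing $S_T$ by $S$ changes $w$ by at most $2\xi/3$ in $L_1$. After this replacement, the mean of $w$ is exactly $\chi_{S\setminus N}$. Since $\D(N\setminus H)\le\xi/3$, part (b) follows.
\end{proof}

\section{Analysis of Algorithm 1}\label{app:alg}

\begin{proposition}\label{prop:rounds}
Let $\alpha,\delta\in(0,1/2)$, $\lambda\in(0,1]$, $\eta\in(0,1/4]$ and $J\ge2$. Algorithm~1 can be run with $m_0=\Ot(s/\alpha)$ depending only on $s,\alpha,\delta$, and with
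\[
J^{O(1)}\cdot\Ot\left(\frac d{\alpha^2}+\frac s{\eta^2\alpha\max\{\alpha,\lambda\}}\right)
\]
labels in all, so that the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Every group with $\nu(S)\le t_0:=\delta/(4sm_0)$ is contained in $H_0$.
\item[(ii)] Every candidate has $|\E[\chi_{S\cap\X_b}(f-y)]|\le\alpha/2$ for all $S\in\G$ and $b\in\{0,1\}$.
\item[(iii)] For all $S\in\G$, $2\le j\le J$ and $\phi\in\{p_j,\lambda\chi_{A_j}\}$,
\[
\ip{\chi_S\phi}{g_j-r}\le\eta\bigl(\mu_j(S)+\mu_{j-1}(S)\bigr).
\]
\end{enumerate}
The number of unlabeled draws is polynomial in $s,J,1/\alpha,1/\eta$ and $\log(1/\delta)$.
\end{proposition}

\begin{proof}
\emph{The initial step.}
The set $H_0\cap\{r=1\}$ misses the first sample and belongs to a fixed class of VC dimension at most $s$. So, for a suitable $m_0$, we have $\nu(H_0)\le\alpha/8$ with probability at least $1-\delta/4$.

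By Lemma~\ref{lem:union}, the union of the groups with $\nu(S)\le t_0$ has $\nu$-mass at most $\delta/(4m_0)$. With probability at least $1-\delta/4$, it contains no sampled mistake. This gives (i).

\medskip\noindent\emph{Parameters and tests.}
Let $\omega=\max\{\lambda,\alpha_0\}$. Use the confidence parameter $\delta_0=\delta/(12J)$ in Lemmas~\ref{lem:forecast} and~\ref{lem:code} and for the two covers below. Their total failure probability is at most $\delta/2$, and we assume that none of them fails.

In Lemma~\ref{lem:code}, take $\xi=\eta\zeta/6$. Choose $\zeta$ with $1/\zeta=\Ot(s/(\alpha_0\omega))$ so that
\begin{equation}\label{eq:frozen}
\mu_j(H_j)\le\alpha_0\omega .
\end{equation}

The prior in round $j$ gives equal mass to the following families, omitting the third when $j=1$. Every test is multiplied by $\chi_{L_j}(x)$.
\begin{enumerate}
\item[(T1)] The tests $\pm\alpha_0\chi_{S\cap\X_b}(x)\one[v>0]$ and $\pm\alpha_0\chi_{S\cap\X_b}(x)\one[v<0]$, with uniform weights, where $S$ ranges over an $\alpha_0$-cover of $\G$.
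\item[(T2)] The tests $\pm\omega\chi_{R\cap\X_b}(x)\one[v>0]$, with uniform weights, where $R$ ranges over an $\alpha_0$-cover of $\{S\cap U:S\in\G,\ U\in\U\}$.
\item[(T3)] The tests $\frac\eta4w(x)\max\{v,\lambda\}\one[v>0]$ and $\frac\eta4w(x)\lambda\one[v>0]$, each with probability $1/2$, where $w\sim\pi_{j-1}$.
\end{enumerate}
Let $N_1$ and $N_2$ be the sizes of the first two families. Then $\ln N_1=\Ot(d)$ and $\ln N_2=\Ot(s)$. Apply Lemma~\ref{lem:forecast} with
\[
\kappa=\frac{\ln(6N_1/\delta_0)}{\alpha_0^2}+\frac{\ln(6N_2/\delta_0)}{\alpha_0\omega}+\frac{8\,(4+\ln(12/\delta_0))}{\eta^2\zeta}.
\]
These choices give the stated numbers of labeled and unlabeled draws.

\medskip\noindent\emph{Proof of (ii).}
Fix $S$ and $b$, and write $C=S\cap\X_b$. Lemma~\ref{lem:forecast}, applied to a single test of (T1), bounds the corresponding bias by $3\alpha_0$. Passing from the cover to $S$ adds at most $2\alpha_0$. Hence
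\begin{equation}\label{eq:live}
|\ip{\chi_{C\cap A_j}}{g_j-r}|\le5\alpha_0,\qquad|\ip{\chi_{C\cap L_j\setminus A_j}}{g_j-r}|\le5\alpha_0 .
\end{equation}
The bounds for (T2) hold for all members of the cover at once. So they apply to $S\cap H_j$, although $H_j$ depends on $g_j$. They give
\[
|\ip{\chi_{C\cap A_j\cap H_j}}{g_j-r}|\le2\omega\bigl(\D(A_j\cap H_j)+\alpha_0\bigr)+3\alpha_0 .
\]
Next, \eqref{eq:frozen} implies
\[
\omega\,\D(A_j\cap H_j)\le\alpha_0\qquad\text{and}\qquad\E[\chi_{H_j}p_j]\le\alpha_0 .
\]
If $\omega=\lambda$, both follow from $p_j\ge\lambda$ on $A_j$. If $\omega=\alpha_0$, the first is trivial and the second follows from Cauchy--Schwarz.

So $g_j$ has bias at most $7\alpha_0$ on $C\cap A_j\cap H_j$. Since $0<g_j\le p_j$ there, replacing $g_j$ by $-\alpha_0$ raises this to at most $9\alpha_0$. On $A_j$, the mean of candidate $j$ is within $\alpha_0$ of $g_j$. Summing over the regions and using \eqref{eq:live}, the correction $g$ of candidate $j$ satisfies
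\[
|\E[\chi_C(g-r)]|\le2\nu(H_0)+5j\alpha_0+9(j-1)\alpha_0+6\alpha_0\le\alpha/4+14J\alpha_0<\alpha .
\]
On $\X_b$ we have $f-y=(-1)^b(g-r)/2$, so (ii) follows.

\medskip\noindent\emph{Proof of (iii).}
The function $\phi$ vanishes on $H_{j-1}$ and satisfies $0\le\phi\le p_j\le1$. If $S\subseteq H_{j-1}$, the left side of (iii) is zero.

Otherwise take $Q_S$ from Lemma~\ref{lem:code}, and let $\bar w$ be its mean. It induces a distribution on the tests of (T3) that correspond to $\phi$. The divergence of this distribution from the prior is at most $4\mu_{j-1}(S)/\zeta+\ln6$. Apply Lemma~\ref{lem:forecast} and divide by $\eta/4$. Using $w^2\le2w$ and $\mu_{j-1}(S)\ge\zeta$, we get
\[
\ip{\bar w\phi}{g_j-r}
\le\eta\E[\bar w\phi^2]+\frac{4(4+\ln(12/\delta_0))}{\eta\kappa\zeta}\,\mu_{j-1}(S)
\le\eta\E[\bar w\phi^2]+\frac\eta2\mu_{j-1}(S).
\]
Replacing $\bar w$ by $\chi_S$ on both sides costs at most $3\xi=\eta\zeta/2\le\eta\mu_{j-1}(S)/2$. Finally, $\E[\chi_S\phi^2]\le\mu_j(S)$.
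\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $J=\lceil\log_2(2/(\eps t_0))\rceil$, and assume the conclusions of Proposition~\ref{prop:rounds}. By (ii), every candidate satisfies the bias requirements, and so does every mixture of candidates. For each version we will show that
\begin{equation}\label{eq:almost}
\harm(S)\le\frac\eps2\nu(S)+2^{-J}\qquad\text{for all }S\in\G .
\end{equation}
This suffices. If $\nu(S)>t_0$, the right side is at most $\eps\nu(S)$. If $\nu(S)\le t_0$, then $S\subseteq H_0$ by (i), and no decision in $S$ changes.

Fix $S$. Write $a_j=\mu_j(S)\in[0,1]$, and let $\harm_j$ be the harm of candidate $j$ on $S$.

\medskip\noindent\emph{Randomized version.}
Set $\lambda=\sqrt\eps/2$ and $\eta=1/8$. For $j\ge2$, the two cases of (iii) give
\begin{align*}
-\harm_j=\ip{\chi_Sp_j}{r}&\ge\E[\chi_Sp_jg_j]-\eta(a_j+a_{j-1}),\\
2\lambda^2\nu(S)\ge\lambda^2\E[\chi_{S\cap A_j}(1+r)]&\ge\lambda^2\D(S\cap A_j)-\eta(a_j+a_{j-1}).
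\end{align*}
The second line uses $g_j>0$ on $A_j$ and $\lambda\le1$. On $A_j$ we have $p_jg_j+\lambda^2\ge g_j^2+\lambda^2\ge p_j^2$. Adding the two lines therefore gives
\[
\frac\eps2\nu(S)-\harm_j\ge a_j-\frac14(a_j+a_{j-1})\ge\frac12a_j-\frac14a_{j-1}.
\]
Multiply by $2^j$ and sum. The right side telescopes:
\[
\sum_{j=2}^J2^j\Bigl(\frac\eps2\nu(S)-\harm_j\Bigr)\ge2^{J-1}a_J-a_1\ge-1 .
\]
The output uses candidate $j\in\{2,\dots,J\}$ with probability proportional to $2^j$. Harm is linear under mixing, and $\sum_{j=2}^J2^j\ge2^J$. So \eqref{eq:almost} holds.

\medskip\noindent\emph{Deterministic version.}
Set $\lambda=1$ and $\eta=\eps/16$, and output candidate $J$. Now $p_j=\chi_{A_j}$ and $a_j=\D(S\cap A_j)$. Since $g_j>0$ on $A_j$, part (iii) gives, for $j\ge2$,
\[
a_j-2\nu(S)\le\harm_j\le\eta(a_j+a_{j-1}).
\]
Thus $a_j\le\frac83\nu(S)+\frac13a_{j-1}$, and by induction $a_j\le4\nu(S)+3^{1-j}$. Substituting back gives
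\[
\harm_J\le8\eta\,\nu(S)+12\eta\,3^{-J},
\]
which implies \eqref{eq:almost}.

Since $J=O(\log(s/(\alpha\eps\delta)))$, Proposition~\ref{prop:rounds} gives the stated sample bounds for both versions.
\end{proof}

\end{document}
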